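\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ga}{\mathrm{Ga}}

\title{\bf Recovering patient data from a Kaplan--Meier plot:\\ a threshold at $n^{5/8}$ pixel rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the vertical resolution at which a published Kaplan--Meier plot can replace individual patient data (IPD), including their censoring pattern. For $n$ patients with smooth positive event and censoring hazards, the critical number of pixel rows is $n^{5/8}$. With $n^{5/8+\varepsilon}$ rows and $n^{13/16+\varepsilon}$ columns, the plot and the sample size determine the event and at-risk processes to within $o_p(\sqrt n)$, although no individual step is visible and no risk table is given. The IPD Cox estimate is then reproduced to a vanishing fraction of its standard error, with or without proportional hazards. With $o(n^{5/8})$ rows and any number of columns, this is impossible. Under non-proportional hazards, every method has a worst-case error of at least $n^{3/16}$ standard errors in the log hazard ratio, and no fixed number of printed summaries restores the at-risk process. The information is carried by a moir\'e pattern between the steps of the curve and the pixel rows. The threshold is the resolution at which this pattern becomes detectable.
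\end{abstract}

\section{Introduction}

Evidence on time-to-event endpoints is usually published as a Kaplan--Meier (KM) plot, while the individual patient data (IPD) stay with the investigators. Reviewers therefore digitize the plot, reconstruct patient records, and analyze them as IPD. Fu et al.\ (2022) built a general framework on this practice, the meta-analysis of reconstructed survival data (MARS), with the aim of obtaining IPD-quality inference without proportional hazards. Their asymptotic results take the reconstructed records as given.

We study when such records can be accurate enough. The survival curve itself can be read off to within a pixel. The difficulty lies in the number at risk, which is not plotted but enters the Cox score, the person-time of a piecewise exponential model, and the standard errors.

Existing work leaves three gaps. First, the standard algorithms interpolate the censoring pattern between the entries of a risk table (Guyot et al., 2012; Liu, Zhou and Lee, 2021), or select a pattern by constrained optimization (Titman, 2026). Their accuracy has been assessed empirically.

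Second, Liu, Rich and Hanley (2014) recovered numbers at risk from the heights of the steps and analyzed the effect of rounding. This is the closest precedent for our work. It needs the individual steps to be resolved, which takes at least order $n$ pixel rows.

Third, Tai, Wang and Wells (2026) and Ke et al.\ (2026) showed that many data sets are compatible with one figure, and proposed carrying several of them through the analysis. Non-uniqueness alone does not tell us whether the ambiguity exceeds sampling error, because compatible data sets can have very different likelihoods. To our knowledge, no previous result shows that the at-risk process can be recovered within sampling error from unresolved steps, or identifies the resolution below which it cannot.

We prove both statements, with matching exponents in the number of rows. Recovery becomes possible at $n^{5/8}$ rows, where each row still hides about $n^{3/8}$ events. The transition is abrupt: the best worst-case error in the number at risk falls from at least $n^{11/16-o(1)}$ to $o(n^{1/2})$.

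Two ideas are borrowed from other fields. Our estimator is a semi-coherent search of the kind used for periodic gravitational waves (Brady and Creighton, 2000; Dhurandhar et al., 2008). Our lower bound controls a second moment through the overlap of two hidden paths, as in Arias-Castro et al.\ (2008).

Section 2 describes a motivating example. Section 3 gives the model and the reconstruction procedure. Section 4 states the main theorems, Section 5 applies them to hazard ratios, and Section 6 discusses their scope. All proofs are in the appendices.

\section{Case study: a hazard ratio from crossing curves}

In the second simulation setting of Fu et al.\ (2022), the baseline and censoring hazards are constant and the log hazard ratio (HR) is $1-0.2^{\,t/30-1}$. Suppose that a reviewer has only the plot from one such trial and wants the Cox estimate $\hat\beta$ that the IPD would give.

Rescale follow-up to $[0,1]$. In arm $x\in\{0,1\}$, let $\lambda_x$ be the event hazard and $\pi_x(t)$ the expected number at risk divided by the trial size. The estimate $\hat\beta$ targets the root $\beta_\infty$ of
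\begin{equation}\label{cox}
\int_0^1\frac{\pi_0\pi_1}{\pi_0+e^\beta\pi_1}\,(\lambda_1-e^\beta\lambda_0)\,dt=0
\end{equation}
(Struthers and Kalbfleisch, 1986). Under proportional hazards, the root does not depend on the weights. In this example it does, so the reviewer needs the censoring distribution to an accuracy of $n^{-1/2}$. Matching the plotted survival curves does not provide this.

\section{Model for a published KM plot}

\subsection{Pixel data}

Consider one arm of $n$ independent patients. Event and censoring times are independent, with hazards $\lambda,\gamma$, cumulative hazards $\Lambda,\Gamma$, and survival functions $S=1-F$ and $G$. A family of pairs $(\lambda,\gamma)$ is \emph{regular} if the hazards are infinitely differentiable on $[0,\infty)$, are uniformly bounded away from zero, and have uniformly bounded derivatives of each order, including order zero. Only their values on $[0,1]$ affect the plot. Our results hold uniformly over regular families.

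Let $N(t)$ count the observed events up to $t$, and let $Y(t)$ count the patients still at risk after $t$. Let $\hat S=1-\hat F$ and $\hat G$ be the product-limit estimators, so that $Y=n\hat S\hat G$. A \emph{plot with $h$ rows and $w$ columns} is the vector
\[
\lfloor h\hat F(j/w)\rfloor,\qquad j=1,\dots,w.
\]
The numbers $n,h,w$ are known, and $h\ge1$ need not be an integer. Put
\[
u_a=a/h,\qquad Q(u)=\inf\{t\ge0:\hat F(t)\ge u\}.
\]
The plot is equivalent to the list of rounded crossing times $\tilde Q_a=\lceil wQ(u_a)\rceil/w$ that do not exceed $1$. We allow $w=\infty$, meaning that the crossing times are exact.

\subsection{The moir\'e signal}

Define
\[
R(u)=n\hat G(Q(u)),\qquad \theta(u)=\int_0^uR(v)\,dv,\qquad \rho(u)=nG(F^{-1}(u)).
\]
The jump of $\hat F$ at an event time $t$ is $1/\{n\hat G(t)\}$ (see Satten and Datta, 2001). Hence $\theta$ increases by exactly one across each jump, and
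\begin{equation}\label{identity}
N(t)=\theta(\hat F(t)),\qquad N(Q(u))=\lceil\theta(u)\rceil .
\end{equation}
The curve therefore overshoots the level $u_a$ by $\{\psi(\theta(u_a))+1/2\}/R(u_a)$, where
\[
\psi(x)=\lceil x\rceil-x-\tfrac12 .
\]
The overshoot delays the crossing. As a function of $a$, the delay is a sawtooth wave with amplitude of order $1/n$ and frequency $R/h$ modulo one. Measuring this frequency measures the number at risk.

A heuristic calculation suggests the exponent. Noise in a gap between crossings has about $n/h$ times the variance of the sawtooth. Sampling variation makes the frequency uncertain by $\sqrt n/h$, so the signal adds coherently over $h/\sqrt n$ rows. Combining the energies of the $\sqrt n$ such stretches gives a signal-to-noise ratio of
\[
n^{1/4}\,\frac{h/\sqrt n}{n/h}=\frac{h^2}{n^{5/4}} .
\]

\subsection{Reconstruction procedure}\label{procedure}

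Fix $0<\varepsilon\le1/2000$ and suppose that $h\ge n^{5/8+\varepsilon}$. By keeping only an evenly spaced subset of the rows, arrange that $h\le2n^{5/8+\varepsilon}$. Write $e(x)=\exp(2\pi\ii x)$ and set
\[
x_a=n(\tilde Q_{a+1}-2\tilde Q_a+\tilde Q_{a-1}),\qquad
L=\lfloor hn^{-1/2+\varepsilon/2}\rfloor,\qquad K=\lfloor n^{1/2-5\varepsilon/2}\rfloor .
\]
A \emph{window} consists of $K$ consecutive \emph{frames} of $4L$ rows each, so its height is of order $n^{-2\varepsilon}$. Frame $i$ starts at row $a_i$ and level $v_i=a_i/h$, and we put $v=v_1$. The second and fourth quarters of the frame are
\[
I_{i1}=(a_i+L,\,a_i+2L],\qquad I_{i2}=(a_i+3L,\,a_i+4L].
\]

\medskip\noindent\textbf{Candidates.}
A candidate for $R$ on the window is a polynomial $P(u)=\sum_{j=0}^{\lceil1/\varepsilon\rceil}P_j(u-v)^j$ with integer coefficients, $|P_j|\le n\log n$ and $P_1\le0$. Put $g_i=2\cos\{2\pi P(v_i)/h\}-2$, and \emph{retain} frame $i$ if $g_i\le-2$. Discard candidates that retain fewer than $K/3$ frames.

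\medskip\noindent\textbf{Selection.}
With $\phi_P(u)=\int_v^uP$, let $\hat P$ maximize
\[
\mathcal T(P)=\operatorname*{average}_{i\text{ retained}}\frac{\operatorname{Re}(Z_{i1}\overline{Z_{i2}})}{g_i^2},
\qquad Z_{il}=\frac1L\sum_{a\in I_{il}}x_a\,e(-\phi_P(u_a)).
\]

\medskip\noindent\textbf{Joining the windows.}
Cover the levels from zero to the last but one visible crossing by consecutive windows, allowing the last two to overlap. Shift each $\hat P$ by the multiple of $h$ that brings its starting value closest to the estimate already obtained at that level. For the first window use $R(0)=n$. Extend the result as a constant over the remaining levels, and call it $\hat R$.

\medskip\noindent\textbf{Patient records.}
Let $\tilde F(t)=h^{-1}\#\{a\ge1:\tilde Q_a\le t\}$. Estimate the cumulative numbers of events and censorings by
\[
\int_0^{\tilde F(t)}\hat R\qquad\text{and}\qquad n-\int_0^{\tilde F(t)}\hat R-\{1-\tilde F(t)\}\hat R(\tilde F(t)).
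\]
Take positive parts, integer parts and running maxima, and censor the remaining patients at the end of follow-up. Denote the event and at-risk processes of these records by $N^*$ and $Y^*$. If a step cannot be carried out, return arbitrary records.

\section{Asymptotic properties}

\subsection{Recovery above the threshold}

\begin{theorem}\label{upper}
Let $0<\varepsilon\le1/2000$. If $h\ge n^{5/8+\varepsilon}$ and $w\ge n^{13/16+\varepsilon}$, the records of Section~\ref{procedure} satisfy
\[
\sup_{0\le t\le1}\bigl\{|N^*(t)-N(t)|+|Y^*(t)-Y(t)|\bigr\}=O_p(n^{1/2-\varepsilon/2}).
\]
\end{theorem}

The sampling fluctuations of $N$ and $Y$ have order $\sqrt n$. Theorem~\ref{upper} thus recovers the fluctuations of the particular sample that produced the plot. It uses no parametric model, risk table or censoring marks. The upper limit on $\varepsilon$ excludes no resolutions, since the hypotheses become weaker as $\varepsilon$ decreases.

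\subsection{Information loss below the threshold}

\begin{theorem}\label{lower}
Let $h=o(n^{5/8})$, and let $w\le\infty$ be arbitrary. Suppose that $(\lambda,\gamma)$ and $(\lambda,\gamma_n)$ belong to a regular family and that $\sup|\gamma_n-\gamma|=O(n^{-5/16})$. Then the total variation distance between the two laws of the plot tends to zero.
\end{theorem}

With IPD, a smooth perturbation of the censoring hazard is detected once it is much larger than $n^{-1/2}$. Below the threshold, the plot misses perturbations that are $n^{3/16}$ times as large as this. A short list of printed numbers cannot make up the loss.

\begin{corollary}\label{side}
Let $h=o(n^{5/8})$, and fix $M,\delta>0$. Supplement the plot with any statistic of the IPD that takes at most $n^M$ values. There is a regular family, with $\lambda$ fixed, over which every reconstruction $Y^*$ satisfies
\[
\sup_\gamma\ \PP_\gamma\Bigl(\sup_{t\le1}|Y^*(t)-Y(t)|\ge n^{11/16-\delta}\Bigr)\longrightarrow1 .
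\]
\end{corollary}

The supplement may contain a risk table with a fixed number of entries, the total number of events, and a fixed number of estimates printed to $O(\log n)$ digits.

\section{Application}

We return to the trial of Section 2. The two arms are independent, have regular hazards, and have sizes proportional to $n$. The Cox model is fitted on $[0,1]$, with Breslow's convention for ties.

\begin{corollary}\label{hr}
(a) If both plots satisfy the conditions of Theorem~\ref{upper}, the Cox estimate $\beta^*$ from the reconstructed records satisfies
\[
\sqrt n\,(\beta^*-\hat\beta)=O_p(n^{-\varepsilon/2}).
\]
In a piecewise exponential model with fixed intervals, reconstruction changes the log-likelihood ratio between bounded log-hazard vectors at distance $O(n^{-1/2})$ by $O_p(n^{-\varepsilon/2})$, uniformly. Neither model needs to be correct.

(b) Suppose that $\lambda_1/\lambda_0$ is not constant on $[0,1]$ and that the control plot has $o(n^{5/8})$ rows. For every $M$ there is a regular sequence $\gamma_{0,n}\to\gamma_0$ of control censoring hazards such that every estimator $\beta^*$ based on the plots satisfies
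\[
\liminf_{n\to\infty}\ \max_{\gamma\in\{\gamma_0,\gamma_{0,n}\}}\PP_\gamma\bigl(|\beta^*-\hat\beta|>Mn^{-5/16}\bigr)\ge\tfrac12 .
\]
This remains true if both event hazards and the IPD of the treated arm are supplied.
\end{corollary}

Part (a) justifies, for one study and this reconstruction, the likelihood that MARS assigns to reconstructed data. Part (b) shows the limits of validating a reconstruction by overlaying curves. If $\sqrt n\ll h\ll n^{5/8}$ and $w\gg\sqrt n$, the plot gives the KM curve to a negligible fraction of its standard error. Yet the worst-case error in the log HR is a diverging number of standard errors.

\section{Discussion}

A KM plot can carry the censoring pattern of a trial long before its steps become visible. The critical number of rows is $n^{5/8}$, up to a factor $n^\varepsilon$ in the positive direction. The lower bound applies to every method that works from the plot as modeled here. It also survives a record of which columns contain a censoring mark when $w\le n^{1-\delta}$, because all columns then do with probability tending to one.

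The positive result concerns the information in an ideal image. It assumes exact axis calibration, exact reading of pixels and untied times. The search is polynomial in $n$ but is not practical as stated, and we make no claim about its behavior at the size of a typical trial. We also do not claim that the number of columns in Theorem~\ref{upper} is necessary. For square plots, $w=h$, our theorems place the critical exponent between $5/8$ and $13/16$. Its exact value is open.

\appendix
\section{A gamma representation of the plot}

Constants $C,\kappa>0$ may change from line to line. We write $\|x\|$ for the distance from $x$ to the nearest integer, and $\Ga(\alpha,\beta)$ for the gamma law with shape $\alpha$ and rate $\beta$. The notation $U\prec x$, or $U=O_\prec(x)$, means that for all $\delta,M>0$ the bound $|U|\le n^\delta x$ holds for all indices simultaneously with probability at least $1-n^{-M}$, for large $n$.

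Throughout, assume that $n^{0.624}\le h\le n^{0.626}$, and put
\[
k=n/h,\qquad r=\lceil n^{0.3}\rceil,\qquad \eta=n^{-0.27},\qquad J=\lceil1/\eta\rceil .
\]
Each of the following quantities is then $O(n^{-0.015})$:
\begin{equation}\label{small}
\frac n{h^2},\quad\frac h{k^2},\quad\frac rk,\quad\frac{h\eta}k,\quad\frac{Jr}h,\quad\frac{h^2}{kr^3},\quad\frac{n^{0.01}r}{h\eta},\quad\frac{r^{1/2}k^{3/2}}{n\eta}.
\end{equation}
Fix $u_*<1$ larger than the supremum of $F(1)$ over the family, and let $A=\lfloor u_*h\rfloor$. With probability tending to one, the plot is determined by $Q(u_1),\dots,Q(u_A)$.

In Appendices A and C we measure time on the scale $\Lambda$, so that $\lambda\equiv1$. This preserves regularity and leaves $R,\theta,\rho$ unchanged. Put $t(u)=-\log(1-u)$, $\theta_a=\theta(u_a)$, and
\begin{gather*}
y_a=(1-u_a)\rho(u_a),\qquad k_a=\int_{u_{a-1}}^{u_a}\rho,\qquad m_a=k_a/y_{a-1},\\
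s_a=\sum_{b\le a}m_b,\qquad p_a=\prod_{b\le a}\{1-m_b-\gamma(s_{b-1})m_b\}.
\end{gather*}
Then $y_a\asymp n$, $k_a\asymp k$, $p_a\asymp1$ and $m_a=t(u_a)-t(u_{a-1})+O(h^{-2})$.

\subsection{Estimates under the sampling law}

\begin{lemma}\label{basic}
Let $X=R/\rho-1$ and $U(u)=Q(u)-t(u)$, both of which vanish at zero. For $u,u'\le u_{A+1}$ and $0\le b<c\le A+1$,
\begin{gather}
|X(u)-X(u')|+|U(u)-U(u')|\prec(|u-u'|/n)^{1/2}+1/n,\label{osc}\\
\theta_c-\theta_b-\sum_{b<a\le c}k_a\{1+X(u_{a-1})\}\prec\frac{c-b}h+\frac{(c-b)^{1/2}k^{3/2}}n.\label{quad}
\end{gather}
In this range, consecutive events are separated by time $O_\prec(1/n)$ and by $O_\prec(1)$ censorings.
\end{lemma}

\begin{proof}
Stop at time $t(u_*)+1$, or earlier if $Y$ falls below $\kappa n$. Early stopping has exponentially small probability. Before stopping, both intensities are of order $n$, which gives the last assertion.

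The stopped processes $M_1=\hat S/S-1$ and $M_2=\hat G/G-1$ are bounded martingales, with jumps $O(1/n)$ and predictable variation $O(1/n)$ per unit time (Andersen et al., 1993, Section IV.3). Bernstein's martingale inequality and a union bound give
\[
|M_j(t)-M_j(t')|\prec(|t-t'|/n)^{1/2}+1/n.
\]
Since $\hat S(Q(u))=1-u+O(1/n)$, Taylor expansion yields
\[
U(u)=M_1(Q(u))+O_\prec(1/n),\qquad X(u)=M_2(Q(u))-\gamma(t(u))M_1(Q(u))+O_\prec(1/n).
\]
The first relation gives $|Q(u)-Q(u')|\prec|u-u'|+1/n$, and \eqref{osc} follows.

Row $a$ contributes $\int_{u_{a-1}}^{u_a}\rho(u)\{X(u)-X(u_{a-1})\}du$ to \eqref{quad}. Substitute the expansion of $X$, with $\gamma$ held at its value at $t(u_{a-1})$. The error is $O_\prec(1/h)$. By optional sampling, the remaining integrals are martingale differences in $a$, each of size $O_\prec(k^{3/2}/n)$. Burkholder's inequality gives \eqref{quad}.
\end{proof}

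\subsection{Blocks with predictable event counts}

By \eqref{identity}, row $a$ is crossed at event number $\lceil\theta_a\rceil$. We replace this number by one that is known a block in advance. Start with $\bar\theta_0=T_0=0$, $Y_0=n$ and $\theta_{-1}=k_0=0$, and set
\[
\bar\theta_a=\theta_{a-2}+(k_{a-1}+k_a)Y_{a-1}/y_{a-1}.
\]
Let $T_a$ be the time of event number $\lceil\bar\theta_a\rceil$, let $Y_a=Y(T_a)$, and let $\F_a$ be the history up to $T_a$. For the block $(T_{a-1},T_a]$ define
\begin{gather*}
d_a=\lceil\bar\theta_a\rceil-\lceil\bar\theta_{a-1}\rceil,\qquad q_a=T_a-T_{a-1},\qquad D_a=d_a-m_aY_{a-1},\\
\zeta_a=\#\{\text{censorings in the block}\}-\gamma(T_{a-1})Y_{a-1}q_a.
\end{gather*}
The recursion is abandoned if $Q(u_{a-2})>T_{a-1}$, if $d_a<1$, or if the sample is exhausted. Thus $\bar\theta_a$ is $\F_{a-1}$-measurable. The quantities $R$, $\theta$, $\bar\theta_a$ and $Y_a$ depend only on the order in which events and censorings occur.

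Let $\PP^\circ$ be the law under which events and censorings in block $a$ arrive at the constant rates $Y_{a-1}$ and $\gamma(T_{a-1})Y_{a-1}$. Under $\PP^\circ$, given $\F_{a-1}$, we have $q_a\sim\Ga(d_a,Y_{a-1})$. Given also $q_a$, the variable $\zeta_a$ is centered Poisson.

Call an index $a$ \emph{good} if $\bar\theta_{a+1}$ is defined and, for all $0\le b\le a$ and $b<c\le a+1$,
\begin{gather}
|Y_b-y_b|+n|T_b-s_b|\le n^{0.51},\label{g1}\\
\Bigl|\bar\theta_c-\bar\theta_b-\sum_{b<i\le c}m_iY_{i-1}\Bigr|\le
\begin{cases}\eta,&c-b\le3r,\\ n^{0.01},&\text{otherwise},\end{cases}\label{g2}\\
\Bigl|Y_b-p_b\Bigl\{n-n\gamma(s_b)(T_b-s_b)-\sum_{i\le b}\zeta_i/p_i\Bigr\}\Bigr|\le n^{0.01}.\label{g3}
\end{gather}
This event belongs to $\F_a$ and decreases with $a$. If $a-1$ is good, then
\begin{equation}\label{D}
d_a=k_a+O(1),\qquad D_a=\psi(\bar\theta_a)-\psi(\bar\theta_{a-1})+O(\eta),\qquad\sum_{b\le a}D_b=O(n^{0.01}).
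\end{equation}

\begin{lemma}\label{freeze}
Under the sampling law $\PP$, we have $\bar\theta_a-\theta_a\prec k^{3/2}/n$. The total variation distance between $\PP$ and $\PP^\circ$ on $\F_{A+1}$ tends to zero, and $\PP^\circ(A\text{ is good})\to1$.
\end{lemma}

\begin{proof}
If $\lceil\bar\theta_{a-1}\rceil$ and $\lceil\theta_{a-1}\rceil$ differ by at most one, Lemma~\ref{basic} gives
\[
Y_{a-1}/y_{a-1}=1+X(u_{a-1})+O_\prec(1/n).
\]
Then $\bar\theta_a-\theta_a\prec k^{3/2}/n$ by \eqref{osc}, so the next two ceilings also differ by at most one. The error bound does not grow from step to step, and induction proves the first claim. It also gives
\[
T_a-s_a\prec n^{-1/2},\qquad q_a-m_a\prec\sqrt k/n,\qquad\sum_{b\le a}D_b\prec1.
\]
Conditions \eqref{g1} and \eqref{g2} follow from Lemma~\ref{basic} and \eqref{small}.

Next, stop if the recursion is abandoned, if $Y<\kappa n$, or if a block reaches duration $C/h$ or contains $Ck$ observations. This has probability $o(1)$ under $\PP$. Before stopping, corresponding intensities $\nu,\nu^\circ$ under the two laws are of order $n$, with ratio $1+O(1/h)$. The relative entropy of the stopped laws is
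\[
\E\int\sum\{\nu\log(\nu/\nu^\circ)-\nu+\nu^\circ\}\,dt=O(n/h^2),
\]
where the sum is over events and censorings. Pinsker's inequality gives the second claim.

It remains to verify \eqref{g3} under $\PP^\circ$. With probability tending to one, the bounds above hold with a factor $n^\delta$, where $\delta=0.001$. Put $\Pi_a=\prod_{b\le a}\{1-m_b-\gamma(T_{b-1})q_b\}$. Counting departures from the risk set gives the exact formula
\[
Y_a=\Pi_a\Bigl\{n-\sum_{b\le a}(D_b+\zeta_b)/\Pi_b\Bigr\}.
\]
Taylor expansion gives
\[
\log\Pi_a+\Gamma(T_a)=\sum_{b\le a}\Bigl[-m_b+\tfrac12\gamma'(T_{b-1})q_b^2-\tfrac12\{m_b+\gamma(T_{b-1})q_b\}^2\Bigr]+O(h^{-2}).
\]
The same formula holds with $(p,s,m)$ in place of $(\Pi,T,q)$. Replacing $T_{b-1}$ by $s_{b-1}$ costs $O(n^{\delta-1/2}/h)$. The terms quadratic in $q_b-m_b$ sum to $O(n^{2\delta-1})$. The linear terms have coefficients of size and total variation $O(1/h)$, so summation by parts bounds their sum by $O(n^{\delta-1/2}/h)$. Therefore
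\[
\Pi_a=p_a\{1-\gamma(s_a)(T_a-s_a)\}+O(n^{2\delta-1}).
\]
Since $\Pi$ is monotone, summation by parts gives $\sum D_b/\Pi_b=O(n^\delta)$. The sums $\sum\zeta_b/p_b$ and $\sum\zeta_b(1/\Pi_b-1/p_b)$ are martingales after stopping, because $\zeta_b$ is centered given $\F_{b-1}$ and $q_b$. By Doob's inequality, their maxima are $O_p(\sqrt n)$ and $O_p(n^\delta)$. The left side of \eqref{g3} is therefore $O_p(n^{2\delta})$, uniformly in $b$.
\end{proof}

\subsection{Mixing of the phase}

We need the next estimates for $\PP^\circ$ and for a \emph{pair process}. The latter consists of two copies of the block process, one marked by primes, which share their gaps $q_a$. An index is good if it is good in both copies. If $a-1$ is good, draw
\[
q_a\sim\Ga(\alpha_a,\beta_a),\qquad\alpha_a=d_a+d_a'-k_a,\qquad\beta_a=Y_{a-1}+Y'_{a-1}-y_{a-1}.
\]
Then complete the two blocks independently, each by its conditional law under $\PP^\circ$ given its own past and $q_a$. Here $\F_a$ is the joint history. For the single process $\PP^\circ$, put $(\alpha_a,\beta_a)=(d_a,Y_{a-1})$ and omit all primed terms below.

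Let $\chi_a=n(q_a-\alpha_a/\beta_a)$ and $\xi_a=(\chi_a,\zeta_a,\zeta_a')$. After the first index that is not good, continue to generate $\xi_a$ with the \emph{reference parameters}: shape $k_a$, rate $y_{a-1}$, and censoring rates $\gamma(s_{a-1})y_{a-1}$.

If $a-1$ is good, then $\alpha_a/\beta_a-m_a=(D_a+D'_a)/\beta_a$. Up to that index, $1/\beta_a$ has size and total variation $O(1/n)$, because $Y,Y',y$ are monotone. Summation by parts and \eqref{D} give
\[
n(T_a-s_a)=\sum_{b\le a}\chi_b+O(n^{0.01}).
\]
Define the linearized phase
\[
\Theta_c=\sum_{a\le c}m_ap_{a-1}\Bigl[n-\sum_{b<a}\{\gamma(s_{a-1})\chi_b+\zeta_b/p_b\}\Bigr],
\]
and define $\Theta'_c$ with $\zeta'$ in place of $\zeta$. For good $b$, put $\vartheta_{b,c}=\bar\theta_b+\Theta_c-\Theta_b$. By \eqref{g2}, \eqref{g3} and \eqref{small},
\begin{equation}\label{lin}
\bar\theta_c=\vartheta_{b,c}+O(\eta)\qquad\text{if $c-1$ is good and $0<c-b\le3r$.}
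\end{equation}

\begin{lemma}\label{mix}
Let $j,j'$ be integers with $1\le j_*=\max(|j|,|j'|)\le J$, and let $\iota,\iota'\in\{0,1\}$. Put $\Phi_c=j\Theta_{c-\iota}+j'\Theta'_{c-\iota'}$. If $r\le c-b\le2r$, then
\begin{equation}\label{mixa}
|\E\{e(\Phi_c)\mid\F_b\}|\le C/k.
\end{equation}
If $c\ge b+2$ and $0\le l\le r$, then
\begin{equation}\label{mixb}
|\E\{e(\Phi_{c+l}-\Phi_c)\mid\F_b\}|\le\exp\{-\kappa kj_*^2l^2(c-b-2)/h^2\}+C/k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu,\nu'$ be the censoring rates in block $a$, and put $E(x)=\exp(\ii x)-1-\ii x$. The conditional characteristic function $\varphi_a$ of $\xi_a$ satisfies
\[
\log\varphi_a(z)=-\alpha_a\Bigl[\log\Bigl\{1-\frac{\ii nz_0+\nu E(z_1)+\nu'E(z_2)}{\beta_a}\Bigr\}+\frac{\ii nz_0}{\beta_a}\Bigr].
\]
The expression in square brackets equals
\[
\tfrac12\{(n/\beta_a)^2z_0^2+(\nu/\beta_a)z_1^2+(\nu'/\beta_a)z_2^2\}+O(|z|^3).
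\]
Its derivatives in the three ratios $n/\beta_a$, $\nu/\beta_a$, $\nu'/\beta_a$ are $O(|z|^2)$. By \eqref{g1}, these ratios are of order one and within $O(1/k)$ of their reference values. Also $\alpha_a=k_a+O(1)$. Let $\bar\varphi_a$ be the deterministic characteristic function at the reference parameters. For small $|z|$ we obtain
\[
|\bar\varphi_a(z)|\le\exp(-\kappa k|z|^2),\qquad|\varphi_a(z)-\bar\varphi_a(z)|\le C|z|^2\exp(-\kappa k|z|^2).
\]

Take small deterministic vectors $z^{(a)}$, $a>b$, and put $\tau_a=\kappa k|z^{(a)}|^2$. Replace the factors by $\bar\varphi_a$ one at a time, starting from the last. This gives
\begin{align*}
\Bigl|\E\Bigl\{\prod_{a>b}\exp(\ii z^{(a)}\cdot\xi_a)\Bigm|\F_b\Bigr\}\Bigr|
&\le\exp\Bigl(-\sum_{a>b}\tau_a\Bigr)+\frac Ck\sum_{a>b}\tau_a\exp\Bigl(-\sum_{i\ge a}\tau_i\Bigr)\\
&\le\exp\Bigl(-\sum_{a>b}\tau_a\Bigr)+\frac Ck,
\end{align*}
where the last sum telescopes after using $\tau e^{-\tau}\le1-e^{-\tau}$.

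In both assertions, the coefficients of $\xi_a$, $a>b$, are deterministic and $O(Jr/h)=o(1)$. For $a<c$, the coefficient of $\zeta_a$ in $\Theta_c$ has magnitude of order $(c-a)/h$. In \eqref{mixa} we thus have $\sum\tau_a\ge\kappa kr^3/h^2$, which grows as a power of $n$. In \eqref{mixb}, the coefficient of $\zeta_a$ or of $\zeta_a'$ has magnitude at least $\kappa j_*l/h$ for $b<a\le c-2$. Both bounds follow.
\end{proof}

The Erd\H os--Tur\'an inequality (Kuipers and Niederreiter, 1974, Chapter 2) gives, for any real random variable $\vartheta$,
\[
\PP(\|\vartheta\|\le x)\le2x+C/J+C\sum_{j=1}^J|\E\,e(j\vartheta)|/j.
\]
By \eqref{mixa}, for good $b$, $r\le c-b\le2r$ and $\iota\in\{0,1\}$,
\begin{equation}\label{ET}
\PP(\|\vartheta_{b,c-\iota}\|\le x\mid\F_b)\le C(x+\eta)
\end{equation}
in either process. Together with \eqref{lin} and $r\le h\eta$, this gives, under $\PP^\circ$,
\begin{equation}\label{count}
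\#\{a\le A:\|\bar\theta_a\|\le x\}=O_p(hx)\qquad\text{for any sequence }x\ge\eta.
\end{equation}

\subsection{Replacing crossing times by block times}

\begin{lemma}\label{reduce}
Let $\mathcal D$ be the ordered sequence of event indicators up to event $\lceil\bar\theta_{A+1}\rceil$. The law of $(\mathcal D,(Q(u_a))_{a\le A})$ under $\PP$ and the law of $(\mathcal D,(T_a)_{a\le A})$ under $\PP^\circ$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Call event number $\lceil\bar\theta_{a-1}\rceil+\lfloor d_a/2\rfloor$ the $a$th anchor. Define a third law by holding the intensities constant between anchors, instead of between the $T_a$. The entropy argument of Lemma~\ref{freeze} shows that this law is within $o(1)$ of $\PP$, and hence of $\PP^\circ$. It suffices to compare the two vectors under the third law.

Its density depends only on $\mathcal D$, the anchor times and $T_{A+1}$. Given these, the observation times between successive anchors are uniform order statistics, independently in different intervals. With probability tending to one, for every $a$, both $Q(u_a)$ and $T_a$ lie between anchors $a$ and $a+1$, and their ranks there are at distance of order $k$ from both ends and differ by at most $n^{0.001}$. The two conditional beta laws then have relative entropy $O(n^{0.002}/k)$, because the second derivative of the log-gamma function is $O(1/k)$ at such arguments.

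The ranks are equal unless $\lceil\theta_a\rceil\ne\lceil\bar\theta_a\rceil$, which requires $\|\bar\theta_a\|\le\eta$. By \eqref{count}, the total conditional relative entropy is $O_p(n^{0.002}h\eta/k)=o_p(1)$. Apply Pinsker's inequality conditionally and average.
\end{proof}

\section{Proof of Theorem 1}

We use two classical bounds (Graham and Kolesnik, 1991, Theorems 2.1 and 2.2). On an interval of length $L$, the Kusmin--Landau inequality gives $|\sum e(f(a))|\le C/\delta$ if $f'$ is monotone and $\|f'\|\ge\delta$. Van der Corput's inequality gives
\begin{equation}\label{vdc}
\Bigl|\frac1L\sum e(f(a))\Bigr|\le C\Bigl(\delta^{1/2}+\frac1{L\delta^{1/2}}\Bigr)\qquad\text{if }|f''|\asymp\delta .
\end{equation}

We show that, with probability tending to one, every window in the first $A-1$ rows has an integer $j$ such that
\begin{equation}\label{goal}
\sup_{\text{window}}|\hat P-R-jh|\le Ch/L .
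\end{equation}
Since $R$ is a function of $\mathcal D$, Lemma~\ref{reduce} allows us to work under $\PP^\circ$, with $\tilde Q_a=\lceil wV_a\rceil/w$ and $V_a=\Lambda^{-1}(T_a)$. Here $\lambda$, $\Lambda$ and $F$ refer to the original time scale. Pathwise bounds below hold with probability tending to one. Martingale terms are set to zero after the first index that is not good.

\medskip\noindent\textbf{Step 1: signal and noise.}
We have $q_a=m_a+D_a/Y_{a-1}+\chi_a/n$. Except with exponentially small conditional probability, $q_a\le C/h$, and then
\[
V_a=V_{a-1}+q_a/\lambda(V_{a-1})+O(h^{-2}).
\]
Suppose that $w<\infty$. The $j$th conditional Fourier coefficient of $wq_a/\lambda(V_{a-1})$ has modulus at most $(1+\kappa j^2w^2/n^2)^{-\kappa k}$. Since $kw^2/n^2\ge n^\varepsilon/2$, the sum of these bounds over $j\neq0$ is smaller than any power of $n$. This variable is therefore uniform modulo one, up to a negligible error. Sandwiching the $O(h^{-2})$ remainder and using monotonicity of the ceiling, we obtain
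\[
\E(\tilde Q_a-V_a\mid\F_{a-1})=1/(2w)+O(h^{-2}).
\]
After centering, $n(\tilde Q_a-V_a)$ is a martingale difference bounded by $n/w\le\sqrt k$. For $w=\infty$ it vanishes.

Successive values of $nm_a/\lambda(V_{a-1})$ differ by $O(n/h^2)$. Put
\[
B(u)=n/\{(1-u)\rho(u)\lambda(F^{-1}(u))\},
\]
a Lipschitz function of order one. By \eqref{g1} and \eqref{D}, in frame $i$,
\begin{equation}\label{signal}
x_a=B(v_i)\{\psi(\bar\theta_{a+1})-2\psi(\bar\theta_a)+\psi(\bar\theta_{a-1})\}+\omega_a+O(n^{-0.24}).
\end{equation}
Here $\omega_a$ is a fixed linear combination of martingale differences with indices $a-1,a,a+1$. Each has $L^p$ norm $O(\sqrt k)$ for every $p$.

\medskip\noindent\textbf{Step 2: the noise averages out.}
Extrapolate the phase from the start of frame $i$ by
\[
\theta_i^*(u)=\theta(v_i)+\int_{v_i}^u\{\rho(s)+R(v_i)-\rho(v_i)\}\,ds.
\]
This function is $\F_{a_i+1}$-measurable when $a_i+1$ is good. By \eqref{osc} and Lemma~\ref{freeze}, $|\bar\theta_a-\theta_i^*(u_a)|\le n^{-0.24}$ throughout the frame and the next row.

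Write $Z_{il}=Z^s_{il}+Z^\omega_{il}+Z^r_{il}$. The first part comes from the signal in \eqref{signal}, with $\theta_i^*(u_a)$ in place of $\bar\theta_a$. The second comes from $\omega_a$, and the third is the remainder. The first and third parts are bounded. Burkholder's inequality gives $Z^\omega_{il}\prec(k/L)^{1/2}\le Cn^{1/8}$.

The change of phase alters $\psi$ by at most $n^{-0.24}$, unless $\|\bar\theta_a\|\le n^{-0.24}$. By \eqref{count}, the average of $|Z^r_{il}|$ over a window is $O_p(n^{-0.24+2\varepsilon})$, uniformly over windows and candidates. All terms of $\mathcal T(P)$ containing $Z^r$ are therefore $o_p(1)$.

For a fixed window and candidate, the variables
\[
Z^s_{i1}\overline{Z^\omega_{i2}}+Z^\omega_{i1}\overline{Z^s_{i2}}+Z^\omega_{i1}\overline{Z^\omega_{i2}}
\]
are martingale differences in $i$. Indeed, both signal parts are known at index $a_i+1$, and the two noise parts involve disjoint sets of later indices, ending at $a_{i+1}+1$. Their contribution to $\mathcal T(P)$ is
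\[
O_\prec\{k/(L\sqrt K)\}=O_\prec(n^{-5\varepsilon/4}).
\]
There are polynomially many windows and candidates, so this bound holds for all of them at once.

Finally, $P/h$ varies by $o(1)$ over a frame. Summation by parts gives $Z^s_{il}=B(v)g_i\mu_{il}+o(1)$, where
\[
\mu_{il}=\frac1L\sum_{a\in I_{il}}\psi(\theta_i^*(u_a))\,e(-\phi_P(u_a)).
\]
Thus, uniformly,
\begin{equation}\label{score}
\mathcal T(P)=B(v)^2\operatorname*{average}_{i\text{ retained}}\operatorname{Re}(\mu_{i1}\overline{\mu_{i2}})+o_p(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the first harmonic is selected.}
The Fourier series of $\psi$ is $\sum_{j\ne0}e(jx)/(2\pi\ii j)$. For fixed $j$, the second derivative of $a\mapsto j\theta_i^*(u_a)-\phi_P(u_a)$ is
\[
\{j\rho'(v)-P_1+o(n)\}/h^2,
\]
and $-\rho'(v)\asymp n$. Since $L\sqrt n/h\to\infty$, \eqref{vdc} shows that harmonic $j$ contributes $o(1)$ unless $|j-P_1/\rho'(v)|<1/2$. At most one integer satisfies this condition, and it is nonnegative.

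Taking $P=0$ in the same calculation shows that $\theta_i^*(u_a)$, $a\in I_{il}$, is asymptotically equidistributed modulo one, uniformly in the frame. We may therefore replace $\psi$ by a fixed, sufficiently long Fourier sum at an arbitrarily small cost. If $|1-P_1/\rho'(v)|<1/2$, we obtain
\begin{equation}\label{first}
\mu_{il}=\frac1{2\pi\ii L}\sum_{a\in I_{il}}e\{\theta_i^*(u_a)-\phi_P(u_a)\}+o(1).
\end{equation}
Otherwise $|\mu_{il}|\le1/(4\pi)+o(1)$.

Let $P^*$ be the Taylor polynomial of $\rho$ at $v$ of degree $\lceil1/\varepsilon\rceil$, with constant term replaced by $R(v)$ and all coefficients rounded to integers. By \eqref{osc}, on the window,
\[
|R-P^*|\le n^{1/2-3\varepsilon/4}=o(h/L).
\]
The values $P^*(v_i)/h$ decrease in asymptotically equal steps of size $o(1)$ and pass a diverging number of integers. Hence $P^*$ retains $(1/2+o(1))K$ frames and is not discarded. On each frame, $\theta_i^*-\phi_{P^*}$ is constant up to $o(1)$. By \eqref{score} and \eqref{first},
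\[
\mathcal T(P^*)=B(v)^2/(4\pi^2)+o_p(1).
\]
The maximizer $\hat P$ must therefore satisfy \eqref{first}. Moreover, with $f(a)=\phi_{P^*}(u_a)-\phi_{\hat P}(u_a)$, at least $K/4$ frames satisfy
\begin{equation}\label{large}
\Bigl|\frac1L\sum_{a\in I_{i1}}e(f(a))\Bigr|\ge\frac12 .
\end{equation}

\medskip\noindent\textbf{Step 4: the frequency is identified.}
We have $f''=o(1)$ and $L^3f'''=o(1)$, so on a frame $f$ may be replaced by its quadratic Taylor polynomial. If \eqref{large} holds, \eqref{vdc} forces $|f''|\le C/L^2$. The Kusmin--Landau inequality then forces $\|f'\|\le C/L$ at some point of the frame, and hence throughout it.

Rescale the window to $[0,1]$. The polynomial $p=(P^*-\hat P)/h$ has bounded degree and satisfies $\|p\|\le C/L$ on a set of measure at least $1/4$. Let $\Omega=\max p-\min p$, and suppose that $\Omega>0$. By compactness of the unit sphere of polynomials of bounded degree, the set $\{|p'|\le\kappa\Omega\}$ has measure at most $1/8$ for a suitable $\kappa$. Its complement is a bounded number of intervals on which $p$ is monotone. On each, the set $\{\|p\|\le C/L\}$ has measure at most $C(\Omega+2)/(L\Omega)$. Thus $1/8\le C(1+2/\Omega)/L$, which gives $\Omega\le C/L$. This proves \eqref{goal}.

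\medskip\noindent\textbf{Step 5: patient records.}
Return to the sampling law. Since $h/L=o(h)$, the joining rule removes the integer in \eqref{goal} correctly in every window. By \eqref{osc}, $R$ varies by $O_\prec(k)$ over a bounded number of rows. Hence $\hat R-R=O_p(n^{1/2-\varepsilon/2})$ uniformly on $[0,\hat F(1)]$.

We also have $\tilde F-\hat F\prec1/h$ and, by Lemma~\ref{basic}, $Y=(1-\hat F)R(\hat F)+O_\prec(1)$. With \eqref{identity}, both estimated cumulative counts have uniform error $O_p(n^{1/2-\varepsilon/2})$. Positive parts and running maxima do not increase the uniform distance to a nonnegative nondecreasing function, and integer parts add at most one. \qed

\section{Proof of Theorem 2}

Multiplying $h$ by an integer only refines the plot. We may thus assume that $h\ge n^{0.624}$, while still $h=o(n^{5/8})$. Let $\PP_0$ be the law of independent gaps $q_a\sim\Ga(k_a,y_{a-1})$, $a\le A$. We first show that the law of the gaps under $\PP^\circ$ is within $o(1)$ of $\PP_0$.

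\medskip\noindent\textbf{Step 1: the second moment.}
Restrict $\PP^\circ$ to the event that $A$ is good, and let $\ell$ be the resulting density of the gaps with respect to $\PP_0$. By Lemma~\ref{freeze}, $\E_0\ell\to1$. It suffices to show that $\limsup\E_0\ell^2\le1$.

Let $f_a,f_a',f_a^0$ denote the gamma densities with parameters
\[
z=(d_a,Y_{a-1}),\qquad z'=(d_a',Y_{a-1}'),\qquad z^0=(k_a,y_{a-1}).
\]
For fixed gaps, $\ell$ is the integral of $1\{A\text{ good}\}\prod_a(f_a/f_a^0)(q_a)$ over successive completions of the blocks. The function $f_af_a'/f_a^0$ is a constant $c_a$ times the $\Ga(\alpha_a,\beta_a)$ density. Squaring and integrating gives
\[
\E_0\ell^2=\E\Bigl(1\{A\text{ good}\}\prod_{a\le A}c_a\Bigr).
\]
Here and in Steps 2 and 3, $\E$ refers to the pair process.

With $\Psi(\alpha,\beta)=\log\int_0^\infty q^{\alpha-1}e^{-\beta q}dq$, we have
\[
\log c_a=\Psi(z+z'-z^0)-\Psi(z)-\Psi(z')+\Psi(z^0).
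\]
This is an average of the Hessian of $\Psi$ applied to $\Delta=z-z^0$ and $\Delta'=z'-z^0$. That bilinear form is
\[
\alpha^{-1}(\Delta_1-\alpha\Delta_2/\beta)(\Delta_1'-\alpha\Delta_2'/\beta)+O(\alpha^{-2}|\Delta_1\Delta_1'|).
\]
Over the range of averaging, $\alpha=k_a+O(1)$ and $\alpha/\beta=m_a\{1+O(1/k)\}$. Also $\Delta_1$ and $m_a\Delta_2$ are bounded, and their difference is $D_a$. Hence $\log c_a=D_aD_a'/k_a+O(k^{-2})$. By \eqref{D} and \eqref{small},
\[
\E_0\ell^2\le\{1+o(1)\}\,\E\exp(W_A),
\]
where
\[
W_c=\sum_{a\le c}\frac{1\{a-1\text{ good}\}}{k_a}\{\psi(\bar\theta_a)-\psi(\bar\theta_{a-1})\}\{\psi(\bar\theta'_a)-\psi(\bar\theta'_{a-1})\}.
\]

\medskip\noindent\textbf{Step 2: the two sawtooth waves have small overlap.}
We claim that, for every $b\le A$ and large $n$,
\begin{equation}\label{bmo}
\E(|W_A-W_b|\mid\F_b)\le\epsilon_n:=Ch^2n^{-5/4}+n^{-0.01}.
\end{equation}
Expectations in this step are conditional on $\F_b$. It is enough to treat each of the four products $\psi(\bar\theta_{a-\iota})\psi(\bar\theta'_{a-\iota'})$ separately. Divide $(b,A]$ into groups $\mathcal G_i=(b+(i-1)r,\,b+ir]\cap(b,A]$. Discard the first group, at cost $O(r/k)$. For $i\ge2$ put $b_i=b+(i-2)r$.

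The Fourier sum $\psi_J(x)=\sum_{0<|j|\le J}e(jx)/(2\pi\ii j)$ is uniformly bounded. The usual bound on its remainder gives
\[
|\psi(y)-\psi_J(x)|\le C\min\{1,(J\|x\|)^{-1}\}\qquad\text{if }|y-x|\le C\eta.
\]
For $a\in\mathcal G_i$, replace $\psi(\bar\theta_{a-\iota})$ by $\psi_J(\vartheta_{b_i,a-\iota})$, and do the same in the primed copy. By \eqref{lin} and \eqref{ET}, the expected total cost is $O(h\eta\log n/k)$. Then replace $1\{a-1\text{ good}\}$ by $1\{b_i\text{ good}\}$. These indicators differ for at most $2r$ values of $a$, so the cost is $O(r/k)$.

Expand the two Fourier sums. The pair $(j,j')$ has coefficient $O(1/|jj'|)$ and contributes $\sum_i\Xi_i$, where
\[
\Xi_i=H_i\sum_{a\in\mathcal G_i}k_a^{-1}e(\Phi_a)
\]
and $H_i$ is $\F_{b_i}$-measurable with $|H_i|\le1$. By \eqref{mixa},
\[
\sum_i|\E(\Xi_i\mid\F_{b_i})|\le Ch/k^2 .
\]
The centered variables $\Xi_i-\E(\Xi_i\mid\F_{b_i})$ form two martingale difference sequences, one for each parity of $i$. By \eqref{mixb}, the second moment of their sum is at most
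\begin{align*}
2\sum_i\E|\Xi_i|^2
&\le\frac C{k^2}\sum_{b+r<a\le A}\ \sum_{l=0}^r\Bigl[\exp\{-\kappa kj_*^2l^2(a-b-2)/h^2\}+\frac Ck\Bigr]\\
&\le\frac C{k^2}\sum_{b+r<a\le A}\Bigl\{1+\frac h{j_*\sqrt{k(a-b-2)}}\Bigr\}
\le C\Bigl(\frac h{k^2}+\frac{h^4}{j_*n^{5/2}}\Bigr).
\end{align*}
The series $\sum_{j,j'\ne0}|jj'|^{-1}j_*^{-1/2}$ converges. Summing over the harmonics therefore bounds their expected absolute contribution by
\[
Ch^2n^{-5/4}+C(\log n)^2\sqrt h/k .
\]
With \eqref{small}, this proves \eqref{bmo}.

\medskip\noindent\textbf{Step 3: exponential moments.}
We use the martingale John--Nirenberg argument (Garsia, 1973). Bound \eqref{bmo} extends to stopping times, and the increments of $W$ are at most $C/k\le\epsilon_n$. For stopping times $\sigma\le\sigma'\le A$,
\[
\E(|W_{\sigma'}-W_\sigma|\mid\F_\sigma)\le2\epsilon_n.
\]
From any stopping time, $W$ therefore ever moves by more than $4\epsilon_n$ with conditional probability at most $1/2$. By iteration, $\max_a|W_a|$ exceeds $5j\epsilon_n$ with probability at most $2^{-j}$. Since $\epsilon_n\to0$, we obtain $\E\exp(W_A)\to1$. Hence $\E_0(\ell-1)^2\to0$. By Lemma~\ref{reduce}, the gaps between the true crossing times also have a law within $o(1)$ of $\PP_0$.

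\medskip\noindent\textbf{Step 4: comparing two censoring hazards.}
Let $\delta=\sup|\gamma_n-\gamma|$. Changing $\gamma$ to $\gamma_n$ multiplies the shape $k_a$ by $1+O(\delta)$. It multiplies the mean
\[
m_a=\frac1{1-u_{a-1}}\int_{u_{a-1}}^{u_a}\frac{\rho(u)}{\rho(u_{a-1})}\,du
\]
by only $1+O(\delta/h)$. In the coordinates log shape and log mean, the Fisher information of these gamma laws is diagonal, with entries $O(1)$ and $O(k)$. The relative entropy between the two versions of $\PP_0$ is therefore
\[
O\{h\delta^2(1+k/h^2)\}=O(hn^{-5/8})=o(1).
\]
Pinsker's inequality and the triangle inequality finish the proof. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{side}]
Assume $\delta<3/16$ without loss of generality. Fix a regular pair and an integer $d>2M/\delta$. Take nonzero smooth functions $b_1,\dots,b_d$ with disjoint supports in $(0,1)$. Consider the cumulative censoring hazards $\Gamma+\sum z_ib_i$, where each $z_i$ is a multiple of $n^{-5/16-\delta/2}$ in $[0,n^{-5/16}]$. For large $n$, they all lie in one regular family. There are at least $n^{d\delta/2}$ of them, and their mean at-risk functions are separated by $\kappa n^{11/16-\delta/2}$ in the uniform norm.

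Since $\sup|Y-\E Y|=O_p(\sqrt n)$, a reconstruction with error below $n^{11/16-\delta}$ identifies $z$ through the nearest mean function, outside an event of probability $o(1)$. For a given plot, the possible values of the extra statistic yield a list of at most $n^M$ guesses of $z$. By Theorem~\ref{lower}, all laws of the plot are within $o(1)$ of the law at $z=0$. Averaged over $z$, the probability that this list contains $z$ is thus at most $n^{M-d\delta/2}+o(1)=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{hr}]
The Cox score is
\[
\int_0^1(1-\omega_\beta)\,dN_1-\int_0^1\omega_\beta\,dN_0,\qquad\omega_\beta(t)=\frac{e^\beta Y_1(t-)}{Y_0(t-)+e^\beta Y_1(t-)}.
\]
With probability tending to one, $Y_0,Y_1\ge\kappa n$. For bounded $\beta$, the weight $\omega_\beta$ then has bounded variation, and the derivative of the score is at most $-\kappa n$ with probability tending to one. By integration by parts, changing the $N_x$ and $Y_x$ uniformly by $\Delta=o(n)$ changes the score by $O(\Delta)$, and hence its root by $O(\Delta/n)$. Comparison with the mean processes gives $\hat\beta-\beta_\infty=O_p(n^{-1/2})$. Comparison with the reconstructed processes gives the first claim of (a).

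The piecewise exponential log-likelihood is a finite sum of terms $D\mu-Ee^\mu$, where $\mu$ is a log hazard, $D$ an event count and $E$ a person-time. By Theorem~\ref{upper}, reconstruction changes $D$ and $E$ by $O_p(n^{1/2-\varepsilon/2})$. This gives the second claim.

For (b), choose a smooth nonzero $b\ge0$ supported in a subinterval of $(0,1)$ on which $\lambda_1-e^{\beta_\infty}\lambda_0$ does not vanish. Replace $\Gamma_0$ by $\Gamma_0+zb$. At $z=0$ and $\beta=\beta_\infty$, the derivative in $z$ of the left side of \eqref{cox} is
\[
-\int_0^1b\,\frac{e^\beta\pi_0\pi_1^2}{(\pi_0+e^\beta\pi_1)^2}(\lambda_1-e^\beta\lambda_0)\,dt\ne0.
\]
By the implicit function theorem, some $z=O(n^{-5/16})$ moves $\beta_\infty$ by at least $3Mn^{-5/16}$. Under the two laws, $\hat\beta$ is within $O_p(n^{-1/2})$ of the respective targets. Choosing the target nearer to $\beta^*$ defines a test between them. By Theorem~\ref{lower}, its two error probabilities sum to $1-o(1)$, which proves the bound. The treated arm is independent of the control arm and has the same law in both cases, so supplying it changes nothing.
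\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abgk} Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem{achz} Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Annals of Statistics} 36, 1726--1757.

\bibitem{bc} Brady, P. R. and Creighton, T. (2000). Searching for periodic sources with LIGO. II. Hierarchical searches. \emph{Physical Review D} 61, 082001.

\bibitem{dkmw} Dhurandhar, S., Krishnan, B., Mukhopadhyay, H. and Whelan, J. T. (2008). Cross-correlation search for periodic gravitational waves. \emph{Physical Review D} 77, 082001.

\bibitem{fu} Fu, C., Zhou, S., Huang, X., Short, N. J., Ravandi-Kashani, F. and Berry, D. A. (2022). Evidence synthesis with reconstructed survival data. arXiv:2201.00281.

\bibitem{garsia} Garsia, A. M. (1973). \emph{Martingale Inequalities}. Benjamin.

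\bibitem{gk} Graham, S. W. and Kolesnik, G. (1991). \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press.

\bibitem{guyot} Guyot, P., Ades, A. E., Ouwens, M. J. N. M. and Welton, N. J. (2012). Enhanced secondary analysis of survival data: reconstructing the data from published Kaplan--Meier survival curves. \emph{BMC Medical Research Methodology} 12, 9.

\bibitem{ke} Ke, L., Song, M., Zhang, Y., Zelterman, D., Wei, W. and Gong, G. (2026). StochIKM: automated high-fidelity reconstruction of individual patient data from published Kaplan--Meier curves. arXiv:2610.29122.

\bibitem{kn} Kuipers, L. and Niederreiter, H. (1974). \emph{Uniform Distribution of Sequences}. Wiley.

\bibitem{lzl} Liu, N., Zhou, Y. and Lee, J. J. (2021). IPDfromKM: reconstruct individual patient data from published Kaplan--Meier survival curves. \emph{BMC Medical Research Methodology} 21, 111.

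\bibitem{lrh} Liu, Z., Rich, B. and Hanley, J. A. (2014). Recovering the raw data behind a non-parametric survival curve. \emph{Systematic Reviews} 3, 151.

\bibitem{sd} Satten, G. A. and Datta, S. (2001). The Kaplan--Meier estimator as an inverse-probability-of-censoring weighted average. \emph{The American Statistician} 55, 207--210.

\bibitem{sk} Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. \emph{Biometrika} 73, 363--369.

\bibitem{tww} Tai, Y.-C., Wang, W. and Wells, M. T. (2026). Pseudo-IPD reconstruction from published Kaplan--Meier curves under unidentified within-interval censoring. arXiv:2611.34326.

\bibitem{titman} Titman, A. C. (2026). Using quadratic programming to reconstruct data from published survival and competing risks analyses. \emph{Statistics in Medicine} 45, e70474.

\end{thebibliography}

\end{document}
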